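# A Perimeter Law for the Communication Cost of Stable Sparse Recovery With Arbitrarily Partitioned Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed sparse recovery methods split the measurement matrix by rows, columns or blocks. We study how the partition governs the number of bits that any method must exchange. The entries of an $m\times n$ Gaussian matrix are divided arbitrarily among agents, without replication. Every agent knows all measurements, and communication is point-to-point and fully interactive. The task is to recover $s$-sparse signals in Gaussian noise, where the signal norm may be of order $\sqrt m$ times the noise level. We bound the cost of every partition from both sides by its perimeter, which counts the rows and shared columns touched by the cheapest sufficiently large set of entries. The bounds differ by logarithmic factors in the cost and in the size of that set, and by an additive term $sm$. Suppose further that $m$ is of order $s\log n$, $s$ is at least of order $\log^2n$, the target error is comparable to the noise level, and the dynamic range is polynomial. Then agents storing at most $M$ entries need $\min\{mn/\sqrt M,\,m^2n/M\}$ bits, up to logarithmic factors and an additive $m$, and a block partition attains this value. The lower bound also applies to solving Basis Pursuit approximately on such data.

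**Index Terms**—Distributed computation, sparse recovery, block partition, communication complexity, Basis Pursuit.

## I. INTRODUCTION

Imaging and sensing devices often record far fewer measurements than there are unknowns. Compressed sensing [1] shows that a signal $x\in\mathbb R^n$ with at most $s$ nonzero entries can nevertheless be estimated from

$$b=Ax+e, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $m$ is of order $s\log n$, and $e$ is noise. A standard decoder is Basis Pursuit (BP) [2]:

$$\min\|x\|_1,\quad\text{s.t. } Ax=b. \tag{2}$$

When $A$ is too large for one processor, it is divided among agents. Mota et al. [3] solved (2) under row and column partitions. Parikh and Boyd [4] and Wang et al. [5] used block partitions for convex programs and linear equations. Zhao et al. [6] gave a globally convergent neurodynamic approach for (2) on a $p\times q$ grid of blocks. Its agents exchange vectors whose lengths are the sides of their blocks, so one exchange on a sparse network involves about $mq+np$ numbers. Their work raises two questions. Can sparsity reduce this traffic substantially? Can some other partition do better than blocks?

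Earlier lower bounds address parts of these questions. Zhang et al. [7], Steinhardt and Duchi [8], Braverman et al. [9], Dagan and Shamir [10], and Acharya et al. [11] considered agents holding whole samples, which corresponds to a row partition. Hadar et al. [12], building on [13], determined the cost of estimating a correlation between two parties, and [14] treated a vector version. The worst-case bounds in [15], [16] concern row partitions or additive shares of a matrix. Surface-to-volume bounds [17] and hypergraph models [18] cover general data layouts, but they assume that a prescribed set of products is computed.

To our knowledge, no bound for sparse recovery covers all partitions and all protocols. There are two difficulties. First, an agent is limited both by what it can report about its columns and by what it can learn about the residual, and these limits interact. Second, a protocol may concentrate its traffic on a column once that column looks promising. The contributions of this paper are as follows.

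- For Gaussian matrices and noise, we show that every accurate protocol yields a set of matrix entries whose perimeter is at most the cost of the protocol, up to logarithmic factors and an additive $m$ (Theorem 1). The main tool is an inequality that measures the information in both directions under one null distribution (Lemma 5).
- We give a converse for every partition, with logarithmic losses and an additive term $sm$. For block partitions the additive term is absent, and the protocol runs on the row and column graphs of [6] (Theorem 2).
- In the usual compressed sensing regime (Assumption 2), we deduce that block partitions are optimal among all partitions with the same memory, up to logarithmic factors and an additive $m$. With many agents, they are polynomially cheaper than any protocol for a row or column partition (Corollary 1).

The lower bounds use the noise in (1). We do not prove them for protocols that need to work only on exactly sparse, noise-free data.

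Section II collects the tools, and Section III defines the model. Section IV proves the two theorems. Section V compares particular partitions, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless a base is shown. The relation $f\lesssim g$ means that $f\le cg$ for an absolute constant $c$, and $n$ is assumed larger than an absolute constant. The projection onto a box $\Omega$ is $P_\Omega$, and $S_\tau(v)=v-P_{[-\tau,\tau]^n}(v)$ is soft thresholding. Standard sub-Gaussian estimates, Bernstein's inequality and net arguments are taken from [19].

### B. Information Measures

Entropy, mutual information, relative entropy and total variation are denoted by $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$. The Hellinger distance is given by $\mathcal H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It is a metric, it does not increase under processing, and $\mathrm{TV}^2\le\mathcal H^2\le\mathrm{KL}$.

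The following lemma is due to Jayram [20] and was applied to estimation in [9]. We include its short proof.

**Lemma 1:** Let $L_1,\dots,L_N\ge0$ satisfy $\mathbb E\prod_{a\in\mathcal S}L_a=1$ for every $\mathcal S\subseteq[N]$. Then

$$\mathbb E\Big(1-\prod_a\sqrt{L_a}\Big)^2\le4\sum_a\mathbb E\big(1-\sqrt{L_a}\big)^2 .$$

*Proof:* Add constant variables equal to one until $N$ is a power of two. Put $u_a=\sqrt{L_a}$. For $a\ne a'$ we have $\mathbb E(1-u_au_{a'})^2=\mathbb E(u_a-u_{a'})^2$. Also,

$$\sum_{a<a'}(u_a-u_{a'})^2\le N\sum_a(1-u_a)^2.$$

A random perfect matching contains each pair with probability $1/(N-1)$. Hence, for some matching, replacing the variables by the products of matched pairs multiplies $\sum_a\mathbb E(1-u_a)^2$ by at most $N/(N-1)$. The products satisfy the hypothesis again. Iterating gives the factor $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ■

### C. Correlated Gaussian Variables

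Let $f(u,v)$ be the density of a standard Gaussian pair with correlation $\rho$ relative to an independent pair:

$$\log f(u,v)=\frac{2\rho uv-\rho^2u^2-\rho^2v^2}{2(1-\rho^2)}-\frac12\log(1-\rho^2). \tag{3}$$

For $\rho^2\le1/2$, the relative entropy of the correlated pair from the independent pair is at most $\rho^2$.

**Lemma 2 [12]:** Two parties hold vectors $X$ and $Y$. They exchange finitely many messages from finite alphabets, possibly using private randomness, and produce a transcript $\Xi$. Suppose that the pairs $(X_i,Y_i)$ are independent standard Gaussian pairs, with correlation $\rho$ under $Q'$ and zero under $Q$. Then

$$\mathrm{KL}\big(Q'_{Y,\Xi}\,\|\,Q_{Y,\Xi}\big)\le\rho^2I_{Q'}(\Xi;X,Y).$$

The next lemma is a truncation argument of the kind used in [7], [9], [10].

**Lemma 3:** Let $X\in\mathbb R^V$ and $w\in\mathbb R^m$ be independent standard Gaussian vectors, where $V\subseteq[m]$. Put $f_V=\prod_{i\in V}f(X_i,w_i)$ and $k=|V|+\log n$. If $\rho^2k\log n$ is below a small absolute constant, then every finitely valued random variable $\Xi$ satisfies

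$$\mathbb E\Big(1-\sqrt{\mathbb E[f_V\mid w,\Xi]}\Big)^2\lesssim\rho^2k\,I(X;\Xi\mid w)+n^{-5}.$$

*Proof:* Let $G$ be the event that $\|X\|^2\le40k$, $\|w_V\|^2\le40k$ and $|\rho w_V^TX|\le1/4$. Consider both the independent and the correlated law. Each norm condition fails with probability at most $2^{k/2}e^{-10k}\le n^{-9}$. Given $w$ with $\|w_V\|^2\le40k$, the variable $\rho w_V^TX$ is Gaussian, with mean and variance in $[0,40\rho^2k]$. Thus $G^c$ has probability at most $3n^{-9}$ under both laws.

By (3), on $G$ we have $|f_V-1|\le1/2$ and $|f_V-1|\lesssim|\rho w_V^TX|+\rho^2k$. Define

$$g=(f_V-1)1_G-\mathbb E[(f_V-1)1_G\mid w].$$

Then $|g|\le1$. For every $w$, the variable $g$ is centered and sub-Gaussian: $\mathbb E[e^{tg}\mid w]\le e^{vt^2}$ with $v\lesssim\rho^2k$. Since $\mathbb E[f_V\mid w]=1$, the remainder $g'=f_V-1-g$ satisfies

$$\mathbb E|g'|\le2\,\mathbb E\big[|f_V-1|1_{G^c}\big]\le n^{-5}.$$

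Let $d$ be the relative entropy of the law of $X$ given $(w,\Xi)$ from its prior. The variational formula for relative entropy gives $t\,\mathbb E[g\mid w,\Xi]\le d+vt^2$ for all real $t$. Hence $\mathbb E[g\mid w,\Xi]^2\le4vd$. Finally,

$$\Big(1-\sqrt{\mathbb E[f_V\mid w,\Xi]}\Big)^2\le2\,\mathbb E[g\mid w,\Xi]^2+2\,\mathbb E[|g'|\mid w,\Xi].$$

Taking expectations completes the proof, because $\mathbb Ed=I(X;\Xi\mid w)$. ■

### D. Sums of Independent Variables

Let $Y=\sum_iY_i$, where the $Y_i\in[0,h]$ are independent. Then

$$\mathbb EY\ge2h\ \Rightarrow\ \Pr(Y\ge h)\ge\tfrac13, \tag{4a}$$

$$\mathbb E\min\{Y,h\}\ge\tfrac12\min\{\mathbb EY,h\}. \tag{4b}$$

The first statement follows from Cantelli's inequality and $\operatorname{Var}Y\le h\,\mathbb EY$. The second follows from $\min\{Y/h,1\}\ge1-\prod_i(1-Y_i/h)$.

## III. DISTRIBUTED SPARSE RECOVERY BASED ON AN ARBITRARY PARTITION OF MATRIX $A$

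A partition $\mathcal P=\{E_a\}$ divides $[m]\times[n]$ into disjoint nonempty sets and is fixed before $A$ is drawn. Agent $a$ knows the entries $A_{ij}$ with $(i,j)\in E_a$. There is also a hub, which holds no entries. The agents and the hub all know $\mathcal P$, the whole vector $b$, and a shared random string. Local computation is unrestricted.

**Definition 1:** In each step of a *protocol*, the hub selects an agent and either sends it a bit or requests a bit. These choices may depend on everything the hub has seen. A reply depends on the initial knowledge of the agent and on its *log* $\Pi_a$, the sequence of bits it has sent and received, with their directions. At the end the hub outputs $\hat x$. The *cost* is the maximum total number of steps.

Any network protocol with a fixed transmission schedule can be simulated with two steps per bit on a link. A bit delivered to several agents is charged for each delivery.

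**Assumption 1:** The entries of $A$ are independent $N(0,1)$ variables, and $e\sim N(0,\sigma_0^2I_m)$ is independent of $A$. The sizes satisfy $m\le n$ and $2\le s\le n/4$. The noise bound $\sigma>0$, target error $\delta>0$ and signal bound $R$ satisfy $R\ge520\sqrt m(\sigma+\delta)$.

**Definition 2:** A protocol is *accurate* if $\Pr(\|\hat x-x\|\le\delta)\ge2/3$ for every $s$-sparse $x$ with $\|x\|\le R$ and every $\sigma_0\in[0,\sigma]$. The least cost of an accurate protocol is $\mathcal C(\mathcal P)$.

The relevant statistical scale is

$$\nu=s\sigma^2/\delta^2,$$

the order of the number of measurements needed to detect one coefficient of size $\delta/\sqrt s$.

**Definition 3:** A *mask of depth $h$* is a set $F\subseteq[m]\times[n]$ with exactly $h$ entries in every column, except for at most $2s$ columns that contain none. A column is *cut* if its entries in $F$ belong to more than one agent. Let $r_a(F)$ be the number of rows meeting $F\cap E_a$, and let $k_a(F)$ be the number of cut columns meeting $F\cap E_a$. The *perimeter* of $\mathcal P$ at depth $h$ is

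$$\operatorname{Per}_h(\mathcal P)=\min_F\sum_a\big(r_a(F)+k_a(F)\big). \tag{5}$$

For fixed $F$, the sum in (5) is essentially the communication volume of a sparse matrix–vector product [18]. An agent receives one residual entry for each row and returns one partial sum for each cut column.

## IV. COMMUNICATION BOUNDS FOR ARBITRARY PARTITIONS

### A. Lower Bound for All Protocols

**Theorem 1:** There is an absolute constant $c_0>0$ such that, under Assumption 1, every partition $\mathcal P$ and every integer $h$ with $\log n\le h\le\min\{m,\,c_0\nu/\log n\}$ satisfy

$$\operatorname{Per}_h(\mathcal P)\lesssim\big(\mathcal C(\mathcal P)+m\big)\log^3n. \tag{6}$$

Fix an accurate protocol of cost $\mathcal C$. Since $\operatorname{Per}_h\le2n^2$, we may assume $\mathcal C\le n^2$. Put

$$\mu=20\delta/\sqrt s,\qquad\rho=\mu/\sigma=20/\sqrt\nu.$$

Then $\rho^2h\log n\le400c_0$, which we may take as small as needed.

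We first reduce recovery to a detection problem. For a set $J$ of columns, let $Q$ be the law under which $w\in\mathbb R^m$ and the columns $A_j$, $j\in J$, are independent standard Gaussian vectors. Let $Q_j$ have density $\prod_{i}f(A_{ij},w_i)$ relative to $Q$. A *detection protocol* is a deterministic protocol in which agent $a$ knows its entries in the columns $J$ and the subvector $w_{K_a}$, where the sets $K_a\subseteq[m]$ are disjoint. Its full transcript is $\Pi$.

**Lemma 4:** For every $J_0\subseteq[n]$ with $|J_0|>2s$, there are $J\subseteq J_0$ and a detection protocol of cost at most $\mathcal C$ with the following property. For at least $|J_0|/16$ columns $j\in J$, the laws of $\Pi$ under $Q$ and $Q_j$ have total variation at least $1/8$.

*Proof:* Fix $j_0\in J_0$ and put $\kappa=500\sqrt m(\sigma+\delta)$. Choose $S\subseteq J_0\setminus\{j_0\}$ uniformly with $|S|=s-2$, and choose $j$ uniformly in $J=J_0\setminus(S\cup\{j_0\})$. Note that $|J|\ge\max\{s,|J_0|/2\}$. Compare two admissible inputs:

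- the signal $\kappa1_{\{j_0\}}+\mu1_S$, with noise variance $\sigma^2$;
- the signal $\kappa1_{\{j_0\}}+\mu1_{S\cup\{j\}}$, with noise variance $\sigma^2-\mu^2$.

A successful output has error at least $\mu/2$ in at most $4\delta^2/\mu^2=s/100$ coordinates. Given the signal and the data, $j$ is uniform in $J$ in the first case and uniform in $S\cup\{j\}$ in the second. Thus $\Pr(\hat x_j>\mu/2)$ is at most $\frac13+\frac1{100}$ in the first case and at least $\frac23\cdot\frac{49}{50}$ in the second. The gap is at least $0.31$.

In both cases, write

$$b=\kappa A_{j_0}+r,\qquad r=\mu A1_S+\sigma w.$$

Then $(w,(A_l)_{l\in J})$ has law $Q$ in the first case and $Q_j$ in the second.

Given $w$ and all columns other than $j_0$, the law of $b$ is $N(r,\kappa^2I_m)$. Replace it by $N(0,\kappa^2I_m)$, keeping the relation $A_{j_0}=(b-r)/\kappa$. Since $\mathbb E\|r\|^2\le400m(\sigma+\delta)^2$, Pinsker's inequality bounds the change in total variation by $(\mathbb E\|r\|^2)^{1/2}/(2\kappa)\le0.02$. The gap therefore remains above $1/4$.

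After this replacement, and given $S$, consider $b$, the columns outside $J\cup\{j_0\}$, and the shared random string. They are independent of $(j,w,(A_l)_{l\in J})$ and have the same law in both cases. By averaging, fix them and $S$ so that the gap remains at least $1/4$.

The entry $A_{ij_0}$ is now a fixed function of $w_i$. We obtain a detection protocol with $K_a=\{i:(i,j_0)\in E_a\}$. The average total variation over $j\in J$ is at least $1/4$, so at least $|J|/8$ columns have total variation at least $1/8$. ■

The large coefficient $\kappa$ makes the public vector $b$ uninformative about $w$. Call the columns supplied by Lemma 4 *sensitive*. For $j\in J$, define

$$\Gamma_{aj}=\{i:(i,j)\in E_a\},\qquad L_{aj}=\mathbb E_Q\Big[\prod_{i\in\Gamma_{aj}}f(A_{ij},w_i)\,\Big|\,w,\Pi_a\Big],$$

$$\Delta_{aj}=\mathbb E_Q\big(1-\sqrt{L_{aj}}\big)^2.$$

Given $w$, the inputs producing a transcript form a product set. Its factor for agent $a$ depends only on $\Pi_a$ and $w_{K_a}$. Hence $\prod_{a\in\mathcal S}L_{aj}$ is the likelihood ratio of $(w,\Pi)$ when only the agents in $\mathcal S$ have correlated entries in column $j$. In particular, it has mean one. Lemma 1 gives

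$$\sum_a\Delta_{aj}\ge\frac1{256}\quad\text{for every sensitive }j. \tag{7}$$

We also need to bound the entropy of the logs, which are words over four letters. Give the empty word probability $1-n^{-2}$ and each word of length $t\ge1$ probability $n^{-2}8^{-t}$. There are at most $n^2$ agents, and the log lengths sum to at most $\mathcal C$. Bounding entropy by cross-entropy yields

$$\sum_aH_Q(\Pi_a)\le2+\mathcal C\log(8n^2). \tag{8}$$

Lemma 2 measures information under the correlated law. That law changes with $j$, so its bounds cannot be summed using (8). The next lemma removes this obstacle.

**Lemma 5:** Fix $a$ and $j$, and put $X=(A_{ij})_{i\in\Gamma_{aj}}$ and $Z=w_{K_a}$. Split $\Gamma_{aj}$ into disjoint sets $U,V$ with $U\cap K_a=\emptyset$ and $|V|\le2h$. If $z\ge I_Q(X;\Pi_a\mid Z)$ and $y\ge I_Q(w_U;\Pi_a\mid Z)$, then

$$\Delta_{aj}\lesssim\rho^2\big(|V|\min\{z,1\}+z\log n+y\big)+n^{-5}. \tag{9}$$

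*Proof:* Let $f_U$ and $f_V$ be the products of $f(A_{ij},w_i)$ over $U$ and $V$. Let $Q'=f_UQ$ and $Q''=f_Uf_VQ$.

*Step 1: Two parties.* Call agent $a$ Alice. Merge the hub and the other agents into Bob, whose data $\mathcal B$ consist of $w$ and the entries of those agents. Both parties know $Z$. Bob's messages are "0", "1", "request" and "end", and Alice answers requests. After padding, the log is equivalent to $T\le4n^2$ alternating messages over alphabets of size at most four.

At Alice's turns, let $p_t$ be the law of the next message given $X$, $Z$ and the past. Her other entries are independent of $(X,\mathcal B)$. Therefore $p_t$ is the same under $Q$ and $Q'$, and further conditioning on any of Bob's data does not change it.

At Bob's turns, let $p_t$ be the law of the next message given $w_U$, $Z$ and the past. Likewise, it is the same under $Q$ and $Q'$, and further conditioning on $X$ does not change it.

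Let $q_t$ be the $Q$-law of the next message given only $Z$ and the past. With $\eta=n^{-7}$, set

$$\tilde q_t=(1-\eta)q_t+\eta\cdot\text{uniform},\qquad d_t=\mathrm{KL}(p_t\|\tilde q_t),\qquad D=\log(4/\eta).$$

Then $d_t\le D$ and $d_t\le\mathrm{KL}(p_t\|q_t)+2\eta$. The chain rule gives

$$\mathbb E_Q\sum_{\text{Alice}}d_t\le z+2\eta T,\qquad\mathbb E_Q\sum_{\text{Bob}}d_t\le y+2\eta T. \tag{10}$$

*Step 2: Marks and stopping.* Using a fresh coin, the speaker attaches a mark to message $t$ with probability $d_t/D$. Marks do not affect later messages. They make the information cost visible in the transcript, and they are cheap:

$$\mathrm{KL}\big(p_t\otimes\mathrm{Ber}(d_t/D)\,\|\,\tilde q_t\otimes\mathrm{Ber}(\eta)\big)\le2d_t+2\eta. \tag{11}$$

Let $L_t$ be the $Q$-expectation of $f_U$ given $\mathcal B$ and the first $t$ marked messages. Under $Q$, the conditional law of Alice's entries depends only on $Z$ and those messages. So $L_t$ depends on $\mathcal B$ only through $(w_U,Z)$, and it changes only at Alice's turns.

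After each of her turns, Bob announces whether $L_t>4$. If so, the conversation is *halted*. Let $\tau$ be the time of the halt, or $T$ if there is none. Let $\Xi$ be the record up to $\tau$, including marks and announcements. Define

$$\alpha=\mathcal H^2(Q_{w,\Xi},Q'_{w,\Xi})=\mathbb E_Q\big(1-\sqrt{L_\tau}\big)^2,\qquad\pi=Q'(\text{halt}).$$

For $L>4$ we have $1\le(\sqrt L-1)^2$ and $L\le4(\sqrt L-1)^2$. Hence

$$Q(\text{halt})\le\alpha,\qquad\pi\le4\alpha. \tag{12}$$

Consider the event that message $t$ is marked, $t\le\tau$ and $L_t\le4$. Its $Q'$-probability is at most four times its $Q$-probability, and hence at most $4\mathbb E_Qd_t/D$. Any other mark up to $\tau$ lies on the message that causes the halt. For either speaker, the expected sum of $d_t$ up to $\tau$ is $D$ times the expected number of that speaker's marks. Thus (10) gives

$$\mathbb E_{Q'}\!\!\sum_{\text{Alice},\,t\le\tau}\!\!d_t\lesssim z+D\pi+n^{-5},\qquad\mathbb E_{Q'}\!\!\sum_{\text{Bob},\,t\le\tau}\!\!d_t\lesssim y+D\pi+n^{-5}. \tag{13}$$

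*Step 3: From $Q$ to $Q'$.* Mutual information is at most the expected relative entropy from any reference law that does not depend on the inputs. Use the reference in (11) for marked messages and $\mathrm{Ber}(\eta)$ for announcements. The announcements contribute at most $D\pi+2\eta T$. By (13),

$$I_{Q'}(\Xi;X,w_U\mid Z)\lesssim z+y+D\pi+n^{-5}.$$

Apply Lemma 2 conditionally on $Z$, with inputs $X_U$ and $w_U$. All other data serve as private randomness. The likelihood ratio $L_\tau$ is a function of $(w_U,Z,\Xi)$, so

$$\alpha\le\mathbb E_{Q'}\log L_\tau\lesssim\rho^2(z+y+D\pi+n^{-5}).$$

Since $\rho^2D$ is small, (12) allows us to absorb the term in $\pi$:

$$\alpha\lesssim\rho^2(z+y)+n^{-5}. \tag{14}$$

*Step 4: From $Q'$ to $Q''$.* Put $\beta=\mathcal H^2(Q'_{w,\Xi},Q''_{w,\Xi})$. Comparing the inputs directly gives $\beta\le\rho^2|V|$.

For a second bound, note that $X_V$ is independent of $\mathcal B$ under $Q'$. Given $\mathcal B$, only Alice's marked messages carry information about $X$. By (11) and (13),

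$$I_{Q'}(X_V;\Xi\mid w)\le I_{Q'}(X;\Xi\mid\mathcal B)\lesssim z+D\pi+n^{-5}.$$

Apply Lemma 3 under $Q'$, with $k=|V|+\log n\le3h$. Since $\rho^2kD\lesssim1$ and $\pi\le4\alpha$, we obtain

$$\beta\lesssim\rho^2(|V|+\log n)z+\alpha+n^{-5}. \tag{15}$$

*Step 5: Removing the halt.* The squared Hellinger distance between $Q_{w,\Xi}$ and $Q''_{w,\Xi}$ is at most $2(\alpha+\beta)$. Together with (12), this gives $Q''(\text{halt})\le2\alpha+4(\alpha+\beta)$.

Now let the marked conversation run to its end. Outside the halting event, $\Xi$ already is the complete record. The halting event contributes at most $Q(\text{halt})+Q''(\text{halt})$ to the squared distance between complete records. Discarding the marks gives $\Delta_{aj}\lesssim\alpha+\beta$.

Finally, use (14), together with (15) if $z\le1$ and with $\beta\le\rho^2|V|$ if $z>1$. ■

*Proof of Theorem 1:* Fix $J_0$ with $|J_0|>2s$ and apply Lemma 4. We build a mask on a constant fraction of $J_0$.

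*(i) Weights.* Fix an agent $a$. For each $j\in J$ with $\Gamma_{aj}\ne\emptyset$, let

$$z_{aj}=n^{-5}+I_Q\big((A_{ij})_{i\in\Gamma_{aj}};\Pi_a\mid w_{K_a}\big).$$

Put $y_{ai}=1$ for $i\in K_a$. For the other rows, put

$$y_{ai}=\min\Big\{1,\ I_Q(w_i;\Pi_a\mid w_{K_a},w_1,\dots,w_{i-1})+\sum_{j:\,i\in\Gamma_{aj}}\frac{z_{aj}}{|\Gamma_{aj}|}\Big\}.$$

By independence of the columns, the information terms in $z_{aj}$ sum to at most $H_Q(\Pi_a)$. By the chain rule, so do those in $y_{ai}$. Hence (8) gives

$$\sum_{a,i}y_{ai}+\sum_{a,j}z_{aj}\lesssim m+\mathcal C\log n. \tag{16}$$

Independence of the $w_i$ and the chain rule also give $I_Q(w_U;\Pi_a\mid w_{K_a})\le\sum_{i\in U}y_{ai}$ whenever $y_{ai}<1$ throughout $U$.

*(ii) Random selection.* Independently for each agent, draw $\theta_a$ uniformly from $(0,1)$. Given $\theta_a$, select each row $i$ independently with probability $\min\{1,y_{ai}/\theta_a\}$. Select column $j$ if $\theta_a\le z_{aj}$. The *price* is the total number of selections over all agents.

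A row of weight $y$ is selected with probability $y(1+\log(1/y))\lesssim y\log n+n^{-3}$. By (16), the expected price is $O((\mathcal C+m)\log^2n)$.

Let $Y_{aj}$ be the number of rows in $\Gamma_{aj}$ selected by agent $a$. Put $N_{aj}=\min\{Y_{aj},h\}$ if the agent selected $j$ or if $Y_{aj}\ge h$. Otherwise put $N_{aj}=0$. Call $j$ *covered* if $\sum_aN_{aj}\ge h$.

For a covered column, choose $h$ entries in rows selected by their owners. Take them from a single agent if possible, in which case the column is not cut. Otherwise take them from agents that selected $j$. The sum in (5) for the chosen entries is at most the price.

*(iii) Every sensitive column is covered with probability at least $1/3$.* Given $\theta_a=\lambda$, the mean of $Y_{aj}$ is the continuous nonincreasing function

$$\phi_{aj}(\lambda)=\sum_{i\in\Gamma_{aj}}\min\{1,y_{ai}/\lambda\}.$$

If $\phi_{aj}(1)\ge2h$ for some agent, the claim follows from (4a). Suppose there is no such agent.

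For each agent meeting column $j$, let $\lambda$ be the largest number in $(0,1]$ for which $\lambda\le z_{aj}$ or $\phi_{aj}(\lambda)\ge2h$. Then $\lambda\ge\min\{z_{aj},1\}$ and, by continuity, $\phi_{aj}(\lambda)\le2h$. Put

$$V=\{i\in\Gamma_{aj}:y_{ai}\ge\lambda\},\qquad U=\Gamma_{aj}\setminus V,$$

$$v_{aj}=\lambda\phi_{aj}(\lambda)=\lambda|V|+\sum_{i\in U}y_{ai}.$$

We have $|V|\le2h$ and $U\cap K_a=\emptyset$, so Lemma 5 applies. We claim that

$$\Delta_{aj}\lesssim\rho^2v_{aj}\log n+n^{-5}. \tag{17}$$

If $z_{aj}\le|\Gamma_{aj}|$, then $\lambda$ and each $y_{ai}$ with $i\in\Gamma_{aj}$ are at least $z_{aj}/|\Gamma_{aj}|$. Thus $z_{aj}\le v_{aj}$, and (9) gives (17). If $z_{aj}>|\Gamma_{aj}|$, then $v_{aj}=|\Gamma_{aj}|$, and (17) follows from the direct bound $\Delta_{aj}\le\rho^2|\Gamma_{aj}|$.

At most $m$ agents meet column $j$. Hence (7) and (17) imply $\sum_av_{aj}\gtrsim\nu/\log n$. For small $c_0$, this gives $\sum_av_{aj}\ge12h$.

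Next, condition on $\theta_a\le\lambda$, an event of probability $\lambda$. If $\lambda\le z_{aj}$, column $j$ is selected, and (4b) shows that the conditional mean of $N_{aj}$ is at least $\phi_{aj}(\lambda)/4$. Otherwise $\phi_{aj}(\lambda)=2h$, and (4a) shows that it is at least $h/3$. In both cases $\mathbb EN_{aj}\ge v_{aj}/6$.

The variables $N_{aj}\in[0,h]$ are independent over $a$, and their means sum to at least $2h$. The claim follows from (4a).

*(iv) Iteration.* The expected number of covered columns is at least $|J_0|/48$. With probability at least $1/96$, at least $|J_0|/96$ columns are covered. By Markov's inequality, some such outcome has price at most 100 times the expected price.

Start with $J_0=[n]$, remove the covered columns, and repeat until at most $2s$ columns remain. This takes $O(\log n)$ rounds. The chosen entries form a mask of depth $h$. The sum in (5) is subadditive over disjoint sets of columns, which proves (6). ■

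### B. A Quantized Projection Approach

For a set $F$ with $h$ entries in every column, let $A_F$ agree with $A$ on $F$ and vanish elsewhere. Put $\varepsilon_t=2^{-t}R$ and $\tau_t=\varepsilon_t/(6\sqrt s)$. Starting from $x^0=0$, iterate

$$x^{t+1}=S_{\tau_t}\Big(x^t+\frac1hA_F^T(b-Ax^t)+\zeta^t\Big),\qquad\|\zeta^t\|_\infty\le\frac{\tau_t}3, \tag{18}$$

where $\zeta^t$ accounts for rounding. Decreasing thresholds [21] and distributed thresholding [22] are known techniques. Here the transpose is restricted to the mask.

**Theorem 2:** Suppose that Assumption 1 holds, and put $\Lambda=\log(nR/\delta)$. There is an absolute constant $c_1$ such that, for every integer $h$ with $c_1(s+\nu)\log n\le h\le m$:

i) Every partition satisfies $\mathcal C(\mathcal P)\lesssim(\operatorname{Per}_h(\mathcal P)+sm)\Lambda^2$.

ii) Every $p\times q$ block partition satisfies $\mathcal C(\mathcal P)\lesssim(mq+n(p-1))\Lambda^2$. The computation needs only a connected graph on each block row and each block column, and every agent obtains its own block of $\hat x$.

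*Proof:* For i), take an optimal mask and add $h$ arbitrary entries in each empty column. For ii), take $h=m$ and $A_F=A$.

*A good event.* For fixed unit vectors $u,v$,

$$u^TA_F^TAv=\sum_i(A_Fu)_i(Av)_i$$

has mean $hu^Tv$. The summands are independent products of Gaussian variables. The variances of $(A_Fu)_i$ are at most one and sum to $h$, while $(Av)_i$ has variance one. By Bernstein's inequality, a deviation of $h/36$ has probability at most $2e^{-ch}$. A union bound over $1/4$-nets on all pairs of supports gives

$$\big|u^T(I_n-A_F^TA/h)v\big|\le\|u\|\|v\|/18\quad\text{for all $2s$-sparse }u,v.$$

Bernstein's inequality also gives $\|A_F^Te\|_\infty/h\le\delta/(18\sqrt s)$. For large $c_1$, these bounds hold together with $|A_{ij}|\le n$ and $|e_i|\le n\sigma$ with probability at least $2/3$. We work on this event.

*Convergence.* We show by induction that $\|x^t-x\|\le\varepsilon_t$ and that $x^t$ has fewer than $s$ nonzero entries outside the support of $x$. Both statements hold at $t=0$. Suppose that they hold at $t$ and that $\varepsilon_t>\delta$. The argument of $S_{\tau_t}$ in (18) is $x+g$, where

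$$g=(I_n-A_F^TA/h)(x^t-x)+A_F^Te/h+\zeta^t.$$

On any $s$ coordinates, each of the three terms has norm at most $\varepsilon_t/18$. So $g$ has norm at most $\tau_t\sqrt s$ there, and fewer than $s$ coordinates satisfy $|g_j|>\tau_t$. This proves the support statement. The new error has norm at most $2\tau_t\sqrt s$ on the support of $x$ and at most $\tau_t\sqrt s$ outside it. Hence $\|x^{t+1}-x\|\le\varepsilon_t/2$.

Thus $\lceil\log_2(R/\delta)\rceil$ iterations suffice. Signal values, residuals and partial sums are bounded by $n^{O(1)}R$. Words of $O(\Lambda)$ bits for these quantities and for matrix entries therefore keep the rounding error within the bound in (18).

*For i):* The hub holds $x^t$. It collects the at most $4s$ columns that are active in $x^t$ or were empty in the mask, using $O(sm)$ words. It computes the residual and updates those coordinates itself.

It then sends $r_a(F)$ residual entries to agent $a$ and receives $k_a(F)$ partial sums, where these counts refer to the original mask. For a column that is not cut, its owner computes the correlation and reports it only if its magnitude exceeds $\tau_t$. By the support argument, there are $O(s)$ such reports. An iteration therefore uses $O(\operatorname{Per}_h+sm)$ words.

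*For ii):* Every agent holds its block of $x^t$. Along spanning trees, each block row sums and distributes its part of $Ax^t$. Each block column then does the same for $A^T(b-Ax^t)$. An iteration uses $2m(q-1)+2n(p-1)$ words. Delivering the final sparse vector to the hub takes $O(s+q)$ words.

In both cases the protocol stops on overflow or when its budget is exhausted. The cost bounds therefore hold on every input. ■

**Remark 1:** If $\delta\lesssim\sigma$, the depths in Theorems 1 and 2 can be chosen within a factor $O(\log^2n)$ of each other. If no agent holds $h$ entries of a column, then $\operatorname{Per}_h\ge n$, so the additive terms are dominated whenever $sm\le n$.

## V. COMPARISON OF PARTITIONS

We now specialize to the usual compressed sensing regime.

**Assumption 2:** The ratio $\delta/\sigma$ is a fixed positive constant, $R/\sigma\le n^{O(1)}$, $s\ge c_2\log^2n$, and $c_2s\log n\le m=O(s\log n)$, where $c_2$ is sufficiently large.

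In this section, constants may depend on those in Assumption 2. We write $f\approx g$ when $f$ and $g$ agree up to a fixed power of $\log n$.

### A. Rows, Columns and Blocks

**Corollary 1:** Under Assumptions 1 and 2, the following statements hold.

i) For a partition into $p\times q$ equal blocks, $\mathcal C(\mathcal P)+m\approx mq$ if $p=1$. If $p\ge c_3\log^2n$ for a sufficiently large constant $c_3$, then $\mathcal C(\mathcal P)+m\approx mq+np$.

ii) For $1\le M\le mn$,

$$m+\min_{\mathcal P:\ \max_a|E_a|\le M}\mathcal C(\mathcal P)\ \approx\ \min\Big\{\frac{mn}{\sqrt M},\ \frac{m^2n}{M}\Big\}. \tag{19}$$

Square blocks attain (19) for $M\le m^2$, and a column partition attains it for $M>m^2$.

*Proof:* Take $h=\lfloor c_0\nu/\log n\rfloor$, which is of order $m/\log^2n$. Every mask of depth $h$ has at least $hn/2$ entries.

For i), an agent holds at most $n/q$ entries in each row, so $\sum_ar_a\ge hq/2$. If $m/p<h$, every nonempty column is cut and $\sum_ak_a\ge hnp/(2m)$. Theorem 1 and Theorem 2 ii) give the claim.

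For ii), the number of masked entries of agent $a$ in cut columns is at most

$$\min\{M,r_ak_a\}\le\sqrt M\,(r_a+k_a)/2.$$

The agent has masked entries in other columns only if $r_a\ge h$, so their number is at most $Mr_a/h$. Summing over agents gives

$$\operatorname{Per}_h(\mathcal P)\ge\frac{hn}{\sqrt M+2M/h}.$$

Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 ii). Use blocks of side $\lfloor\sqrt M\rfloor$ if $M\le m^2$, and groups of $\lfloor M/m\rfloor$ columns otherwise, with smaller blocks at the boundary. ■

Table I lists the resulting costs for $N$ agents with equal shares, where $N\ge\max\{n/m,\,c_3\log^2n\}$. The first two lines apply whenever the corresponding partition exists.

**TABLE I.** Value of $\mathcal C+m$, up to logarithmic factors

| Partition | Total bits |
|---|---|
| Rows | $nN$ |
| Columns | $mN$ |
| Square blocks | $\sqrt{mnN}$ |
| Best of all partitions | $\sqrt{mnN}$ |

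For rows and columns, adding agents does not reduce the average traffic per agent beyond logarithmic factors. For square blocks, this traffic decreases as $N^{-1/2}$.

### B. Basis Pursuit

We use the following stability property of the equality-constrained problem (2).

**Lemma 6 [23], [24, Ch. 11]:** There is an absolute constant $c_4$ such that the following holds if $A$ is standard Gaussian, $n\ge c_4m$ and $m\ge c_4s\log n$. With probability at least $1-3e^{-m/c_4}$, for all $s$-sparse $x$ and all $e$, every solution $x_{\rm BP}$ of (2) with $b=Ax+e$ satisfies $\|x_{\rm BP}-x\|\le c_4\|e\|/\sqrt m$.

**Corollary 2:** Suppose that Assumptions 1 and 2 hold with $\delta=(2c_4+1)\sigma$, and that $n\ge c_4m$. Consider a protocol that, for each signal and noise level in Definition 2, outputs a point within distance $\sigma$ of a solution of (2) with probability at least $3/4$. Its cost obeys the lower bounds of Theorem 1 and Corollary 1.

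*Proof:* With probability tending to one, $\|e\|\le2\sigma\sqrt m$ and the conclusion of Lemma 6 holds. The protocol is therefore accurate for large $n$. ■

**Remark 2:** For the grids in Corollary 1 i), this answers the first question of the Introduction. Up to logarithmic factors and the additive $m$, a BP solver must exchange as many bits as the approach in [6] sends numbers in one exchange. This holds although the signal itself has only $s$ nonzero entries.

**Remark 3:** The lower bounds also cover sampled analog links with bounded amplitude and independent additive uniform noise. Subtractive dithering with the shared random string simulates one use of such a link exactly, with a number of bits logarithmic in the ratio of amplitude to noise. Thus (19) also limits the product of the number of wires and the number of sampling periods of such a circuit.

## VI. CONCLUSION

We have bounded the point-to-point communication cost of stable sparse recovery from Gaussian measurements, for every partition of the matrix, in terms of the perimeter of the partition. Under Assumptions 1 and 2, block partitions are optimal for every memory size, up to logarithmic factors and an additive $m$. Several questions remain open. They include the sharp logarithmic factors, the additive term in Theorem 2 i), and the corresponding bounds for exactly sparse noise-free data, replicated entries and broadcast channels.
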